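\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{asscvx}{Assumption LOSS-CVX}
\newtheorem*{asstrans}{Assumption FEAT-TRANS}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\gbar}{\overline{g'}}
\newcommand{\Dbar}{\overline{\Delta}}
\newcommand{\mbar}{\overline{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\IG}{IG}

\title{A Short Proof of Weight Shrinkage in Adversarial Training\\ using Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chalasani et al.\ (2020), which explains why $\ell_\infty$-adversarial training of a 1-layer network shrinks the weights of weak features. The theorem makes three assertions about the expected SGD update of a conditionally independent group of features: (1) a \textit{formula} when the group's weights are zero, (2) an \textit{upper bound} when they are not, and (3) \textit{tightness} of the bound as they tend to zero. We read all three from one remainder vector. The formula is immediate, the bound is one line of Jensen's inequality, and tightness follows from the formula by continuity. The correlation lemma of the original proof and its separate calculation of the limit are no longer needed.
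\end{abstract}

\section{Introduction}

Adversarially trained models often have sparser feature attributions than naturally trained ones. \citet{chalasani} gave a mathematical reason for this in 1-layer networks.

\paragraph{The Shrinkage Theorem:}
In adversarial training \citep{madry}, a step of Stochastic Gradient Descent (SGD) is taken on a worst-case perturbation of the input, here of $\ell_\infty$-norm at most $\eps$. Consider a group of features that is independent of the others given the label. The theorem bounds the expected growth of the group's weights by a non-negative multiple of its average strength minus $\eps$. Groups weaker than $\eps$ are therefore pushed toward zero.

\paragraph{Its Original Proof:}
Appendix D of \citet{chalasani} first proves a correlation lemma for three random variables, by factoring a conditional expectation. A second factorization treats zero weights. For non-zero weights, the argument of the loss is regrouped into sign-adjusted sums to which the lemma applies. A third factorization evaluates the limit. Together these take some twenty displayed formulas, and we know of no other proof. We ask:
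\begin{quote}
Can the theorem be read directly from the convexity of the loss?
\end{quote}
Our contributions are the following.

\medskip\noindent
{\it A Short Proof of the Shrinkage Theorem}: We prove all parts of the theorem (Theorem~\ref{thm-sgd}) with no auxiliary lemma. The idea is that replacing the group's features by their class means cannot increase the expected loss. The complete proof is in Appendix~\ref{app-sgd} and has three displayed formulas. It also yields a sharper bound under a weaker hypothesis.

\medskip\noindent
{\it A Short Proof of the Stability Identity}: For completeness we also prove the second theorem of that paper, which identifies adversarial training with training for stable attributions (Theorem~\ref{thm-stable}). The two proofs are independent.

\section{Setup and Assumptions}\label{sec-setup}

We keep the setting and the assumption names of \citet{chalasani}. A random example is a pair $(x,y)\in\R^d\times\{\pm1\}$, the weight vector is $w\in\R^d$, and the perturbation budget is $\eps\ge0$.

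\begin{asscvx}
$\loss(x,y;w)=g(-y\ip{w}{x})$ for a convex, non-decreasing $g:\R\to\R$.
\end{asscvx}

At a kink of $g$, let $g'$ be any fixed value between the one-sided derivatives. Then $g'$ is non-negative and non-decreasing, and it is continuous wherever $g$ is differentiable. We use two textbook facts:
\begin{itemize}
\item the \textit{tangent inequality}: $g'(u)(v-u)\le g(v)-g(u)$ for all $u,v\in\R$;
\item \textit{Jensen's inequality}: $g(\E X)\le\E g(X)$ for every integrable real random variable $X$.
\end{itemize}

\begin{asstrans}
Each feature has been translated so that its two class means sum to zero.
\end{asstrans}

Equivalently, $\E[x_i\mid y]=a_iy$ for a constant $a_i$. This constant equals $\E[yx_i]$ and is called the \textit{directed strength} of the feature.

\subsection{Weighted averages over a feature group}

For a non-empty $S\subseteq[d]$, write $q_S$ for the restriction of a vector $q$ to $S$. If $w_S\ne0$, the \textit{$w$-weighted average} of $q$ over $S$ is
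\[
q^w_S:=\frac{\ip{w_S}{q_S}}{\|w_S\|_1}.
\]
It is linear in $q$, equals $1$ for $q=\sgn(w)$, and satisfies $|q^w_S|\le\|q_S\|_\infty$.

\section{Analysis of the Expected SGD Update}\label{sec-sgd}

If $\|\delta\|_\infty\le\eps$ then $-y\ip{w}{\delta}\le\eps\|w\|_1$, with equality at $\delta^*=-\eps y\sgn(w)$, where $\sgn(0)=0$. As $g$ is non-decreasing, $\delta^*$ maximizes the loss, and it is the perturbation used by \citet{chalasani}. The loss at $x+\delta^*$ is $g(m)$, where
\[
m:=\eps\|w\|_1-y\ip{w}{x}.
\]
An SGD step of unit learning rate on this example adds $g'(m)\,y(x+\delta^*)$ to $w$. The expected update is therefore
\begin{equation}\label{eq-update}
\Dbar:=\E\big[g'(m)\,(yx-\eps\sgn(w))\big].
\end{equation}
Put $\gbar:=\E[g'(m)]\ge0$. As in the original, the expectations named in the theorem are understood to exist. That is, $g'(m)$ and $g'(m)x_S$ are integrable at the weights under consideration.

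\begin{thm}[Expected SGD Update; \citealp{chalasani}]\label{thm-sgd}
Assume LOSS-CVX and FEAT-TRANS, and let $x_S$ be conditionally independent of the other features given $y$.
\begin{enumerate}
\item If $w_S=0$, then $\Dbar_i=\gbar\,a_i$ for every $i\in S$.
\item If $w_S\ne0$, then
\begin{equation}\label{eq-bound}
\Dbar^w_S\le\gbar\,(a^w_S-\eps).
\end{equation}
\item Let $w_S\to0$ with the other weights fixed, and suppose that the derivative of the loss exists at the limit: almost surely, $g$ is differentiable at the value $m_0$ taken by $m$ when $w_S=0$. Then the difference between the two sides of \eqref{eq-bound} tends to $0$.
\end{enumerate}
\end{thm}

Part 3 is the original's ``equality in the limit''. It is stated for the difference because $a^w_S$ depends on the direction of $w_S$ and need not converge. Its differentiability condition is used tacitly in the original proof, which replaces $g'(m)$ by $g'(m_0)$. The condition is automatic for differentiable losses such as the logistic loss. For the hinge loss the assertion can be false without it (Appendix~\ref{app-ass}).

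The mechanism behind the theorem is as follows. If the features in $S$ were equal to their class means, then $yx_S=a_S$, and \eqref{eq-update} would give equality in \eqref{eq-bound}. What remains is the effect of the noise $yx_S-a_S$. By Jensen's inequality this noise can only add to the expected loss, so its share of the update never enlarges the weights in aggregate. That share vanishes at $w_S=0$, and is thus small nearby. Appendix~\ref{app-sgd} gives the proof.

\section{Stable Explanations and Adversarial Training}

The Integrated Gradients attribution \citep{sundararajan} of a function $F$ at $x$, with baseline $u$, has coordinates
\[
\IG^F_i(x,u):=(x_i-u_i)\int_0^1\partial_iF\big(u+\alpha(x-u)\big)\,d\alpha .
\]
We apply it to $\loss_y:=\loss(\cdot,y;w)$, with $\partial_i\loss_y(v)=-yw_i\,g'(-y\ip{w}{v})$. The next result is proved in Appendix~\ref{app-stable}.

\begin{thm}[Stability Identity; \citealp{chalasani,chen}]\label{thm-stable}
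Under LOSS-CVX, for all $x$, $y$ and $w$,
\[
\loss(x,y;w)+\max_{\|\delta\|_\infty\le\eps}\big\|\IG^{\loss_y}(x,x+\delta)\big\|_1
=\max_{\|\delta\|_\infty\le\eps}\loss(x+\delta,y;w).
\]
\end{thm}

\section{Related Work}

Both theorems are from \citet{chalasani}, and the second also appears in \citet{chen}. The closed form of $\delta^*$ goes back at least to \citet{goodfellow}. Conditioning and centering are already present in the original proof of Theorem~\ref{thm-sgd}, whose lemma is a conditional form of Chebyshev's association inequality. Our argument for Part 1 is theirs in centered notation. The changes are in Parts 2 and 3.

The step we use for Part 2 is classical. Combining the tangent inequality with Jensen's gives $0\le\E g(X)-g(\E X)\le\operatorname{Cov}(X,g'(X))$, the converse Jensen inequality of \citet{dragomir}. See \citet{niculescu} for the relation between the inequalities of Chebyshev and Jensen.

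In adversarial learning, the closest idea is that of \citet{tsipras}. In a Gaussian model, they observe that deleting from the margin an independent term of non-positive mean cannot increase the expected hinge loss. They conclude that the robust SVM ignores weak features, and \citet{balcan} extend this conclusion to general conditionally independent features. More recently, \citet{lunk} explain sparse saliency maps of two-layer ReLU networks through a total-variation form of adversarial training. These results describe minimizers, whereas Theorem~\ref{thm-sgd} describes the update at an arbitrary weight vector.

\section{Conclusion}

The expected adversarial update of a feature group is its noise-free update plus a remainder. Convexity fixes the sign of the remainder's weighted average, and continuity makes it vanish with the weights. These facts prove the main theorem of \citet{chalasani}. We have not treated the partial multi-class extension in their supplement, which rests on additional distributional assumptions.

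\begin{thebibliography}{10}

\bibitem[Balcan et al.(2023)]{balcan}
M.-F. Balcan, R. Pukdee, P. Ravikumar, and H. Zhang.
Nash equilibria and pitfalls of adversarial training in adversarial robustness games.
In \textit{AISTATS}, 2023. arXiv:2210.12606.

\bibitem[Chalasani et al.(2020)]{chalasani}
P. Chalasani, J. Chen, A. Roy Chowdhury, X. Wu, and S. Jha.
Concise explanations of neural networks using adversarial training.
In \textit{ICML}, PMLR 119:1383--1391, 2020. arXiv:1810.06583.

\bibitem[Chen et al.(2019)]{chen}
J. Chen, X. Wu, V. Rastogi, Y. Liang, and S. Jha.
Robust attribution regularization.
In \textit{NeurIPS}, 2019. arXiv:1905.09957.

\bibitem[Dragomir and Ionescu(1994)]{dragomir}
S. S. Dragomir and N. M. Ionescu.
Some converse of Jensen's inequality and applications.
\textit{Rev. Anal. Num\'er. Th\'eor. Approx.}, 23:71--78, 1994.

\bibitem[Goodfellow et al.(2015)]{goodfellow}
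I. Goodfellow, J. Shlens, and C. Szegedy.
Explaining and harnessing adversarial examples.
In \textit{ICLR}, 2015.

\bibitem[Lunk et al.(2026)]{lunk}
Y. Lunk, A. Y. Krasnopolsky, D. Garreau, and L. Bungert.
Explaining the saliency map sparsity of adversarially-trained neural networks.
arXiv:2610.10666, 2026.

\bibitem[Madry et al.(2018)]{madry}
A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu.
Towards deep learning models resistant to adversarial attacks.
In \textit{ICLR}, 2018.

\bibitem[Niculescu(2001)]{niculescu}
C. P. Niculescu.
An extension of Chebyshev's inequality and its connection with Jensen's inequality.
\textit{J. Inequal. Appl.}, 6:451--462, 2001.

\bibitem[Sundararajan et al.(2017)]{sundararajan}
M. Sundararajan, A. Taly, and Q. Yan.
Axiomatic attribution for deep networks.
In \textit{ICML}, 2017.

\bibitem[Tsipras et al.(2019)]{tsipras}
D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry.
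Robustness may be at odds with accuracy.
In \textit{ICLR}, 2019. arXiv:1805.12152.

\end{thebibliography}

\appendix

\section{Discussion of the Differentiability Condition}\label{app-ass}

This example shows that the condition in Part 3 cannot be dropped. It plays no role in the proofs.

Take the hinge loss $g(z)=(1+z)^+$, and let $y,\eta$ be independent uniform signs. Put $x_1=y(\eps+\eta)$, $x_2=y(1+\eps)$, $S=\{1\}$ and $w=(\tau,1)$ with $\tau>0$. Both assumptions and conditional independence hold, but $m_0=-1$ is the kink of $g$. Since $a_1=\eps$, the right side of \eqref{eq-bound} is $0$. Since $m=-1-\tau\eta$, the left side is $\E[\mathbf 1_{\{\eta=-1\}}\,\eta]=-1/2$ for every $\tau>0$.

\section{Proof of Theorem \ref{thm-sgd}}\label{app-sgd}

\begin{proof}
Let $\xi:=yx_S-a_S$, and let $\E_S$ denote expectation conditional on $y$ and the features outside $S$. Conditional independence and FEAT-TRANS give $\E_S\,\xi=y\,\E[x_S\mid y]-a_S=0$. With the remainder $r:=\E[g'(m)\,\xi]$, Eq.~\eqref{eq-update} reads
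\begin{equation}\label{eq-rem}
\Dbar_S=\gbar\,\big(a_S-\eps\sgn(w_S)\big)+r .
\end{equation}
For $w_S\neq0$, taking $w$-weighted averages gives
\begin{equation}\label{eq-rem-av}
\Dbar^w_S=\gbar\,(a^w_S-\eps)+r^w_S .
\end{equation}

\textit{Part 1.} If $w_S=0$, then $m$ does not involve $x_S$, so $r=\E[g'(m)\,\E_S\,\xi]=0$. Now use \eqref{eq-rem}.

\textit{Part 2.} The quantity $\mbar:=m+\ip{w_S}{\xi}$ does not involve $x_S$, so $\mbar=\E_S\,m$. By the tangent inequality and then Jensen's inequality,
\begin{equation}\label{eq-key}
\E_S\big[g'(m)\ip{w_S}{\xi}\big]
=\E_S\big[g'(m)(\mbar-m)\big]
\le g(\mbar)-\E_S\,g(m)\le0 .
\end{equation}
Taking expectations gives $\ip{w_S}{r}\le0$. Now use \eqref{eq-rem-av}.

\textit{Part 3.} As $w_S\to0$ we have $g'(m)\to g'(m_0)$ almost surely. By dominated convergence, $r$ tends to its value at $w_S=0$, which is $0$ by Part 1. Hence $|r^w_S|\le\|r\|_\infty\to0$ in \eqref{eq-rem-av}. For a dominating function, let $m_1,\dots,m_{2|S|}$ be the values of $m$ at the vertices of a small $\ell_1$-ball around $w_S=0$. Since $m$ is convex in $w_S$, we have $m\le\max_k m_k$ on that ball, so the integrable function $\sum_k g'(m_k)\|\xi\|_\infty$ will do.
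\end{proof}

\subsection{Implications of the proof}

\textbf{Independence in mean is enough.}
The assumptions on the data were used only to obtain $\E_S\,\xi=0$. The theorem therefore holds whenever $\E_S\,x_S=ya_S$. For instance, the variance of $x_S$ may depend on the other features.

\medskip\noindent
\textbf{Noise adds to the shrinkage.}
Let $J:=\E[\E_S\,g(m)-g(\mbar)]\ge0$. This is the expected adversarial loss saved by replacing $x_S$ with its class mean $ya_S$. Omitting the last inequality in \eqref{eq-key} sharpens \eqref{eq-bound} to
\[
\Dbar^w_S\le\gbar\,(a^w_S-\eps)-\frac{J}{\|w_S\|_1}.
\]

\section{Proof of Theorem \ref{thm-stable}}\label{app-stable}

The earlier proofs evaluate $\IG$ in closed form and compare chord slopes of $g$. We make the same comparison under the integral sign, so the closed form is not needed.

\begin{proof}
Put $z=-y\ip{w}{x}$, $s=-y\ip{w}{\delta}$ and $\rho=\eps\|w\|_1$. For $\|\delta\|_\infty\le\eps$ we have $s\le\sum_i|w_i\delta_i|\le\rho$, with equality throughout at $\delta=\delta^*$. Substitute $\alpha\mapsto1-\alpha$ in the definition of $\IG$. As $g'$ is non-negative and non-decreasing,
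\[
\big\|\IG^{\loss_y}(x,x+\delta)\big\|_1
=\sum_i|w_i\delta_i|\int_0^1g'(z+\alpha s)\,d\alpha
\le\rho\int_0^1g'(z+\alpha\rho)\,d\alpha
=g(z+\rho)-g(z),
\]
again with equality at $\delta^*$. Adding $\loss(x,y;w)=g(z)$ to the maximum gives $g(z+\rho)=g(m)$, which is the adversarial loss computed in Section~\ref{sec-sgd}.
\end{proof}

\end{document}
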